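\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\EE}{\mathbb E}
\newcommand{\XX}{\mathbb X}
\newcommand{\PP}{\mathbb P}
\newcommand{\sR}{\mathsf R}
\newcommand{\sL}{\mathsf L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\dd}{\mathfrak d}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Open-loop control of the damped Navier-Stokes-Voigt equations]{Approximate Tracking and Disturbance Rejection by One Open-Loop Actuator for the 3D Navier-Stokes-Voigt Equations with Supercubic Damping}
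\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the 3D Navier-Stokes-Voigt equations with damping $|u|^{r-1}u$ in a smooth bounded domain with no-slip walls. The control is a single fixed force, supported in an arbitrarily small ball, multiplied by a scalar signal of unrestricted amplitude. For $r>3$ and a generic force profile, we prove that the signal can be chosen in advance so that the flow follows any prescribed divergence free velocity field with arbitrarily small enstrophy error. The same signal makes this flow attract all initial states exponentially, and makes the $L^2$ gain from unknown body forces to the velocity arbitrarily small. No measurement of the flow is used. Without the Voigt term, the same result holds with nine explicit localized actuators. For $1\le r\le 3$ the gain estimate fails for every target, even with controls acting on the whole domain. For the Voigt model, it follows that the optimal worst-case enstrophy cost over a ball of disturbances tends to zero with the price of the control if and only if $r>3$.
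\end{abstract}
\maketitle

\section{Introduction}
A basic aim of flow control is to hold a fluid close to a desired motion, although its state is poorly known and it is stirred by forces that cannot be predicted. Moreover, one can usually act on a small part of the fluid only. We investigate how far this aim can be achieved for the damped Navier-Stokes-Voigt (NSV) system
\begin{equation}\label{nsv}
\left\{\begin{aligned}
&u_t-\mu\Delta u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla p+\alpha u+\beta|u|^{r-1}u=U+F&&\text{in }\Omega\times(0,\infty),\\
&\nabla\cdot u=0\ \text{ in }\Omega\times(0,\infty),\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0.
\end{aligned}\right.
\end{equation}
Here $\Omega\subset\R^3$ is a bounded connected open set with $C^\infty$ boundary, $u$ is the velocity and $p$ is the pressure. The force $U$ is the control and $F$ is an unknown disturbance. Throughout the paper, the \emph{system parameters} satisfy $\mu,\alpha\ge0$, $\nu,\beta>0$ and $r\ge1$.

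For $\mu>0$, the system \eqref{nsv} is also called the Kelvin-Voigt-Brinkman-Forchheimer system, and it is globally well posed for all $r\ge1$ (see \cite{AT,Sa}). For $\mu=0$ it becomes the damped Navier-Stokes, or convective Brinkman-Forchheimer (CBF), system, which is globally well posed when $r>3$ (see \cite{KZ,GM}). We treat both cases.

The minimization of vorticity by a body force was formulated by Abergel and Temam \cite{AbT}. For \eqref{nsv} with $\mu>0$ and $F=0$, Sakthivel \cite{Sa} considered the \emph{enstrophy tracking functional}
\begin{equation}\label{cost}
\mathcal J_\lambda(u,U)=\frac12\int_0^T\|\curl(u-u_d)\|_{L^2}^2\,dt+\frac\lambda2\int_0^T\|U\|_{L^2}^2\,dt.
\end{equation}
He obtained optimal controls under box constraints, together with first-order, second-order and global optimality conditions. In that work the control acts on all of $\Omega$ and the data are known exactly. Unknown disturbances lead to min-max problems, which Bewley, Temam and Ziane \cite{BTZ} developed for the Navier-Stokes equations. These theories characterize the best control, but they do not say how small a cost it achieves.

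Controllability results give information of the latter kind. Local exact controllability of the CBF equations was studied in \cite{KM}. Recently, J.-L. Lions' problem on the global controllability of the no-slip Navier-Stokes equations by a localized force was solved in \cite{HLZ,LLWZ}. On the torus, finitely many localized profiles were shown to give approximate controllability in \cite{BDP}. There the target is a final state or a free trajectory. Arbitrary curves have been tracked in the weak relaxation norm in \cite{Ne,RT}. In all these results the control is computed from the initial state and the external force. The usual way to cope with unknown data is feedback, which needs sensors (see, for instance, \cite{AzT}). In particular, making the gain from disturbances to the output arbitrarily small is the \emph{almost disturbance decoupling problem} of Willems \cite{Wi}, whose classical solution is high-gain feedback.

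We show that supercubic damping makes both the sensors and the distributed actuation unnecessary. Fix any non-empty open set $\omega\subset\Omega$, and let $\mu>0$ and $r>3$. We use controls of the form
\[
U(x,t)=a(t)g(x),
\]
where $g$ is one generic smooth divergence free field supported in a ball in $\omega$. Our main result, Theorem \ref{main}, says the following. For every divergence free target $u_d\in L^2_{\rm loc}([0,\infty);H_0^1)$ and every $\varepsilon>0$, there are a smooth signal $a$ and a corresponding undisturbed solution $\bar u$ such that
\begin{equation}\label{i1}
\int_0^\infty\|\curl(\bar u-u_d)\|_{L^2}^2\,dt\le\varepsilon.
\end{equation}
With this same signal, the solution of \eqref{nsv} satisfies, for \emph{all} $u_0$, \emph{all} $F$ and all $t\geq0$,
\begin{equation}\label{i2}
\|u(t)-\bar u(t)\|_\EE^2+\int_0^t\|\curl(u-\bar u)\|_{L^2}^2\,ds\le C\|u_0-\bar u(0)\|_\EE^2+\varepsilon\int_0^t\|F\|_{L^2}^2\,ds.
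\end{equation}
Here $\|v\|_\EE^2=\|v\|_{L^2}^2+\mu\|\nabla v\|_{L^2}^2$, and $C$ is independent of $u_d$ and $\varepsilon$. The target need not solve any equation. The estimate \eqref{i2} also holds with an exponential weight, so $\bar u$ attracts all undisturbed solutions at any rate below $\nu/\mu$ fixed beforehand. For a steady or periodic target there is a periodic version, in which the long-time dynamics reduces to one periodic orbit, close to the target in mean enstrophy. For the CBF equations ($\mu=0$, $r>3$) all this holds with nine explicit profiles supported in $\omega$, and with any rate of attraction.

The second result, Theorem \ref{sharp}, shows that the condition $r>3$ is exact. If $1\le r\le3$, then for every target the pair \eqref{i1}--\eqref{i2} fails for small $\varepsilon$, even with controls distributed over $\Omega$. For $\mu>0$, we deduce that the min-max value of \eqref{cost} over a ball of disturbances tends to zero as $\lambda\to0$ precisely when $r>3$ (Corollary \ref{minmax}). Unlike \cite{Sa}, we impose no box constraints: our signals are large and rapidly varying, and we do not estimate their size. The domain and the system parameters are assumed to be known.

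The mechanism is the following. Superpose on the target a pulse of amplitude $R$ and duration $R^{1-r}$. Through the damping, it removes a fixed fraction of any large-scale perturbation. Its enstrophy cost is of order $R^{3-r}$. Thus, for $r>3$, a rapid train of pulses acts like a high-gain feedback and costs almost nothing. The main work is to produce the target and the pulses in all of $\Omega$ from the actuators, at a negligible additional cost.

Several ingredients have a history. Stabilization by open-loop oscillations is the principle of vibrational control \cite{Me}. Generating new directions by short excursions of large amplitude is the saturation method \cite{JK,AS,GHM}, and the use of the Stone-Weierstrass theorem in this method is discussed in \cite{BDP}. For $\mu>0$ we prove saturation by a generic simplicity argument in the spirit of \cite{Uh}. The difficulty is that one profile determines both the operator and the vector that has to be cyclic for it. For $\mu=0$ we use high-order multipoles, which are exponentially smaller far from their pole than near it. This contrast is exploited for quadratic expressions in \cite{DKSU} and \cite{HLZ}. Here it is combined with a quantitative saturation lemma for the damping, so that no boundary layer has to be constructed.

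Section \ref{S2} contains the functional setting and an energy estimate. Section \ref{S3} introduces saturating spaces of actuators. Such spaces are constructed in Section \ref{S4} for $\mu>0$ and in Section \ref{S5} for $\mu=0$. The main theorem is proved in Section \ref{S6}, and its sharpness in Section \ref{S7}.

\section{Function spaces and energy estimates}\label{S2}
\subsection{Spaces and operators}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, also for vector fields, and $\Omega_T=\Omega\times(0,T)$. For an open set $O$, let $\mathcal V(O)$ be the space of smooth divergence free fields with compact support in $O$. The closures of $\mathcal V(\Omega)$ in $L^2$ and $H^1$ are $\HH$ and $\VV$, and $\|v\|_\VV=\|\nabla v\|=\|\curl v\|$. The space $\XX=\VV\cap H^2$ carries the $H^2$ norm and embeds in $C(\overline\Omega)$. Let $\PP$ be the Leray projection and $\mathsf A=-\PP\Delta:\XX\to\HH$ the Stokes operator. Recall that $\PP$ is bounded on $H^1$ and that $\mathsf A$ is an isomorphism (see \cite{Te}).

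The \emph{energy space} $\EE$ is $\VV$ if $\mu>0$ and $\HH$ if $\mu=0$, with inner product
\[
[u,v]=(u,v)+\mu(\nabla u,\nabla v).
\]
The operator $\sR=(I+\mu\mathsf A)^{-1}\PP$ satisfies
\[
[\sR g,v]=(g,v)\quad(v\in\EE),\qquad\|\sR g\|_\EE\le\|g\|,\qquad\sR(v-\mu\Delta v)=v\quad(v\in\XX).
\]
If $\mu>0$, it maps $L^2$ boundedly into $\XX$.

Set $f(a)=|a|^{r-1}a$ for $a\in\R^3$. We use the elementary inequalities
\begin{align}
(f(a)-f(b))\cdot(a-b)&\ge\tfrac12(|a|^{r-1}+|b|^{r-1})|a-b|^2,\label{f1}\\
|f(a)-f(b)|&\le C(|b|^{r-1}+|a-b|^{r-1})|a-b|,\label{f2}\\
|f(a+b)-f(a)-f(b)|&\le C(|a|^{r-1}|b|+|a||b|^{r-1}).\label{f3}
\end{align}
The map $f$ is analytic away from $0$, with $f'(a)=|a|^{r-1}I+(r-1)|a|^{r-3}a\otimes a$, and it is $C^3$ on $\R^3$ if $r>3$. We put
\[
\sL_\xi\eta=\sR(f'(\xi)\eta),\qquad\mathcal N(v)=v_t-\mu\Delta v_t-\nu\Delta v+(v\cdot\nabla)v+\alpha v+\beta f(v).
\]

\subsection{Weak solutions}
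\begin{definition}[Weak Solution]
Let $G\in L^2(\Omega_T)$. A weak solution with force $G$ is a weakly continuous map $u:[0,T]\to\EE$ in $L^2(0,T;\VV)\cap L^{r+1}(\Omega_T)$ such that, for all $\phi\in\VV\cap L^{r+1}$,
\begin{equation}\label{weak}
\frac d{dt}[u,\phi]+\nu(\nabla u,\nabla\phi)+\int_\Omega\big((u\cdot\nabla)u+\alpha u+\beta f(u)\big)\cdot\phi\,dx=(G,\phi)
\end{equation}
in the sense of distributions on $(0,T)$.
\end{definition}

Weak solutions exist for all $u_0\in\EE$ by the Galerkin method (see \cite{AT,Sa,GM}). If $\mu>0$ or $r>3$, they belong to $L^4(\Omega_T)$. The time derivative in \eqref{weak} then lies in $L^2(0,T;\VV')+L^{(r+1)/r}(\Omega_T)$. The usual mollification in time therefore gives $u\in C([0,T];\EE)$ and the following identity. If $u,\bar u$ are weak solutions whose forces differ by $F$, then $w=u-\bar u$ satisfies
\begin{equation}\label{eid}
\frac12\frac d{dt}\|w\|_\EE^2+\nu\|\nabla w\|^2+\alpha\|w\|^2+\beta\int_\Omega(f(u)-f(\bar u))\cdot w=\int_\Omega(w\cdot\nabla)w\cdot\bar u+(F,w).
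\end{equation}
In these cases weak solutions are unique. Note also that every Lipschitz path $v:[0,T]\to\XX$ is a weak solution with force $\mathcal N(v)$.

\begin{lemma}\label{energy}
Let $r>3$, $\sigma\ge0$ and $\mu\sigma<\nu$. For $u,\bar u,w,F$ as above, set
\[
\mathcal D(t)=\|\nabla w\|^2+\int_\Omega\big(|\bar u|^{r-1}|w|^2+|w|^{r+1}\big)dx.
\]
There are $c_0\in(0,1]$ and $C_0>0$, depending only on $\sigma$ and the system parameters, such that
\begin{equation}\label{e1}
\frac d{dt}\|w\|_\EE^2+2\sigma\|w\|_\EE^2+c_0\mathcal D\le C_0\|w\|^2+2(F,w).
\end{equation}
Moreover, with $C_T$ depending only on $T$ and the system parameters,
\begin{equation}\label{e2}
\sup_{[0,T]}\|w\|_\EE^2+\int_0^T\mathcal D\,dt\le C_T\Big(\|w(0)\|_\EE^2+\|\sR F\|_{L^1(0,T;\EE)}^2\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta=(\nu-\mu\sigma)/2$. Since $r-1>2$, Young's inequality gives
\[
|w||\nabla w||\bar u|\le\delta|\nabla w|^2+\frac{|\bar u|^2|w|^2}{4\delta}\le\delta|\nabla w|^2+\Big(\frac\beta4|\bar u|^{r-1}+C\Big)|w|^2.
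\]
We insert this and \eqref{f1} in \eqref{eid} and use $|w|^{r-1}\le C(|u|^{r-1}+|\bar u|^{r-1})$. This proves \eqref{e1}. Since $(F,w)\le\|\sR F\|_\EE\|w\|_\EE$, Gronwall's inequality yields \eqref{e2}.
\end{proof}

\section{Saturating spaces of actuators}\label{S3}
In Sections \ref{S3}--\ref{S6} we assume $r>3$. Let $\cG\subset\mathcal V(\omega)$ be a finite-dimensional space. To a continuous piecewise affine path $z:[0,\tau]\to\XX$ and a step function $U:[0,\tau]\to\cG$ we assign the cost
\begin{equation}\label{pc}
\int_0^\tau\Big((1+\|z\|_\XX)^{r-1}+\|z_t+\beta\sR f(z)-\sR U\|_\EE\Big)dt.
\end{equation}
For $v,w\in\XX$, let $\dd(v,w)$ be the infimum of \eqref{pc} over all $\tau>0$, $U$ and $z$ with $z(0)=v$ and $z(\tau)=w$. Concatenation of paths gives the triangle inequality for $\dd$. A straight path with $U=g/\tau$ and $\tau\to0$ gives
\begin{equation}\label{d1}
\dd(v,w)\le\|w-v-\sR g\|_\EE\qquad\text{for all }g\in\cG.
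\end{equation}
Hence $\dd$ is $1$-Lipschitz in each variable for the norm of $\EE$, and it extends by continuity to $\EE\times\EE$. Define
\[
\cS=\{w\in\EE:\ \dd(v,v+tw)=0\text{ for all }v\in\EE,\ t\in\R\}.
\]
By the properties just listed, $\cS$ is a closed subspace containing $\sR\cG$, and
\begin{equation}\label{d2}
\dd(v,v+w)\le\dist(w,\cS),
\end{equation}
where the distance is taken in $\EE$.

\begin{definition}[Saturating Space]
The space $\cG$ is called saturating if $\cS=\EE$.
\end{definition}

\begin{lemma}\label{basic}
Let $v,w,\xi\in\XX$, $R\ge1$ and $M=1+\|v\|_\XX+\|w\|_\XX+\|\xi\|_\XX$. Then
\begin{equation}\label{d3}
\dd(v,v+w)\le2R\dist(\xi,\cS)+\|w+\beta\sR f(\xi)\|_\EE+CM^r/R.
\end{equation}
In particular, if $\xi,\eta\in\cS\cap\XX$, then $\sR f(\xi)\in\cS$ and $\sL_\xi\eta\in\cS$.
\end{lemma}
\begin{proof}
Take $U=0$ and $z(t)=v+R\xi+R^rtw$ for $0\le t\le R^{-r}$. Then $1+\|z\|_\XX\le RM$, and \eqref{f2} gives $\|f(z)-R^rf(\xi)\|\le CR^{r-1}M^r$. Therefore
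\[
\dd(v+R\xi,v+w+R\xi)\le\|w+\beta\sR f(\xi)\|_\EE+CM^r/R.
\]
The triangle inequality and \eqref{d2} give \eqref{d3}.

Now let $\xi\in\cS\cap\XX$. We let $R\to\infty$, and then $w\to-\beta\sR f(\xi)$ in $\EE$. This gives $\dd(v,v-\beta\sR f(\xi))=0$ for all $v\in\XX$, hence for all $v\in\EE$. Since $f(t\xi)=|t|^{r-1}tf(\xi)$, we conclude that $\sR f(\xi)\in\cS$. Finally, $\sL_\xi\eta$ is the derivative of $t\mapsto\sR f(\xi+t\eta)\in\cS$ at $t=0$.
\end{proof}

For $\mu=0$ we also need a version for fields that are only close to $\cS$.

\begin{lemma}\label{quant}
Let $\mu=0$ and $v,\xi_1,\dots,\xi_J\in\XX$. Suppose that $\dist(\xi_j,\cS)\le\delta$ for all $j$, where $0<\delta\le1$. Then, with $M=J+\|v\|_\XX+\sum_j\|\xi_j\|_\XX$,
\[
\dd\Big(v,\,v-\beta\sum_j\PP f(\xi_j)\Big)\le CM^{r^2+1}\delta^{1/(16r)}.
\]
\end{lemma}
\begin{proof}
For $\Lambda\ge1$ let $\Pi_\Lambda$ be the spectral projection of $\mathsf A$ for $[0,\Lambda]$. Given $y\in\HH\cap H^1$, put $y'=y-\Pi_\Lambda y$ and $\psi=\mathsf A^{-1}y'$. The trace inequality gives
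\[
\|y'\|^2=(y,-\Delta\psi)=(\nabla y,\nabla\psi)-\int_{\partial\Omega}y\cdot\partial_n\psi\le C\|y\|_{H^1}\|\psi\|_{H^1}^{1/2}\|\psi\|_{H^2}^{1/2}\le C\Lambda^{-1/4}\|y\|_{H^1}\|y'\|.
\]
We have $\|\PP f(\xi_j)\|_{H^1}\le C\|\xi_j\|_\XX^r$. Thus the fields $w_j=-\beta\Pi_\Lambda\PP f(\xi_j)$ satisfy
\[
\sum_j\|w_j+\beta\PP f(\xi_j)\|\le C\Lambda^{-1/4}M^r,\qquad\sum_j\|w_j\|_\XX\le C\Lambda M^r.
\]
Apply \eqref{d3} successively to the increments $w_1,\dots,w_J$. The quantity to be estimated is then at most
\[
2MR\delta+C\Lambda^{-1/4}M^r+CM(\Lambda M^r)^r/R.
\]
It remains to choose $R=\delta^{-1/2}$ and $\Lambda=\delta^{-1/(4r)}$.
\end{proof}

The next result shows that a saturating space turns any path into an approximate solution, after a correction that is small in $L^{r-1}(0,T;\XX)$.

\begin{proposition}\label{emul}
Let $\cG$ be saturating, $v\in C^1([0,T];\XX)$ and $\delta>0$. There are $U\in C_c^\infty((0,T);\cG)$ and a Lipschitz path $z:[0,T]\to\XX$ with $z(0)=z(T)=0$ such that
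\[
\int_0^T\Big(\|z\|_\XX^{r-1}+\|\sR(\mathcal N(v+z)-U)\|_\EE\Big)dt\le\delta.
\]
\end{proposition}
\begin{proof}
By \eqref{f3} and $r-1>2$, for any Lipschitz path $z$ we have
\begin{equation}\label{split}
\sR\mathcal N(v+z)=\sR\mathcal N(v)+z_t+\beta\sR f(z)+e,\qquad\|e\|_\EE\le C_v\big(\|z\|_\XX+\|z\|_\XX^{r-1}\big).
\end{equation}
Choose $w\in C([0,T];\XX)$ within $\delta/2$ of $\sR\mathcal N(v)$ in $L^1(0,T;\EE)$, and let $t_k=kT/n$.

Since $\dd\equiv0$, there is a path from $0$ to $(T/n)w(t_k)$, with a control, whose cost is less than $n^{-2}$. Its duration $\tau_k$ is then also less than $n^{-2}$. Use this path and control on $[t_k,t_k+\tau_k]$. On the rest of $[t_k,t_{k+1}]$, set $U=0$ and let $z$ return affinely to $0$.

On the return intervals, $\|z\|_\XX=O(1/n)$ and $\|z_t+w\|_\XX\to0$ uniformly as $n\to\infty$. The other intervals have total length and total cost at most $1/n$. Hence
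\[
\int_0^T\Big(\|z\|_\XX^{r-1}+\|w+z_t+\beta\sR f(z)-\sR U\|_\EE\Big)dt\to0\qquad\text{as }n\to\infty.
\]
By \eqref{split}, the required inequality holds strictly for large $n$. We finish by approximating $U$ in $L^1(0,T;\cG)$ by a smooth function with compact support.
\end{proof}

\section{A single actuator for the damped NSV equations}\label{S4}
In this section $\mu>0$. Fix an open ball $B$ with $\overline B\subset\omega$. Let $\mathcal F$ be the Fr\'echet space of smooth divergence free fields on $\R^3$ supported in $\overline B$. To $g\in\mathcal F$ we associate $\xi=\sR g\in\XX$. Since
\[
[\sL_\xi\phi,\psi]=\int_\Omega f'(\xi)\phi\cdot\psi\,dx,
\]
the operator $\sL_\xi$ is self-adjoint and nonnegative on $\EE$. It is compact, has range in $\XX$, and depends continuously on $g$ in the operator norm. We shall prove that, generically, $\xi$ is a cyclic vector for $\sL_\xi$.

\subsection{Two auxiliary results}
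\begin{lemma}\label{ucp}
If $\sL_\xi\phi=\ell\phi$ with $\ell>0$, and $\phi$ vanishes on a non-empty open set, then $\phi=0$.
\end{lemma}
\begin{proof}
We have $\ell(\phi-\mu\Delta\phi)+\nabla q=f'(\xi)\phi$ for some pressure $q$. The coefficient $f'(\xi)$ is $C^1$, since $\xi$ is smooth. For $\psi=\curl\phi$ we get
\[
\Delta\phi=-\curl\psi,\qquad\ell\mu\Delta\psi=\ell\psi-\curl(f'(\xi)\phi).
\]
So $Y=(\phi,\psi)\in H^2_{\rm loc}$ satisfies $|\Delta Y|\le C(|Y|+|\nabla Y|)$ locally. By the unique continuation theorem \cite{Ar}, such a vector function on a connected open set is zero if it vanishes on a non-empty open subset.
\end{proof}

Let $\mathrm{Sym}$ denote the space of real symmetric $3\times3$ matrices.

\begin{lemma}\label{needle}
Let $v_0\in\R^3\setminus\{0\}$. For $\eta\in\mathcal V(\R^3)$ with $\sup|\eta|<|v_0|/2$, set
\[
S_\eta=\int_{\R^3}\big(f'(v_0+\eta)-f'(v_0)\big)dy,\qquad h_\eta=\int_{\R^3}\big(f(v_0+\eta)-f(v_0)\big)dy.
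\]
Then the pairs $(S_\eta,h_\eta)$ span $\mathrm{Sym}\times\R^3$.
\end{lemma}
\begin{proof}
Suppose that $(\Sigma,e)\in\mathrm{Sym}\times\R^3$ is orthogonal to all these pairs. Put $\Theta(v)=\Sigma:f'(v)+e\cdot f(v)$. Then $\int(\Theta(v_0+\eta)-\Theta(v_0))\,dy=0$ for all admissible $\eta$.

For small $c\in\R^3$ there is an admissible $\eta$ equal to $c$ on the unit ball. Add to it the field $t\chi(y)\,b\times y$, where $b\in\R^3$ and $\chi\ne0$ is a radial test function in the unit ball. Differentiating twice at $t=0$, we find that $H=D^2\Theta(v_0+c)$ satisfies $|b|^2\tr H=Hb\cdot b$ for all $b$. Hence $H=0$. By analyticity, $\Theta$ is affine on $\R^3\setminus\{0\}$.

The two terms of $\Theta$ are homogeneous of degrees $r-1>1$ and $r$, so both vanish. Thus $e=0$, and $\tr\Sigma+(r-1)\Sigma v\cdot v=0$ for $|v|=1$. Summing over an orthonormal basis gives $\tr\Sigma=0$, and then $\Sigma=0$.
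\end{proof}

\subsection{Generic profiles}
If $g\ne0$, then $\xi$ does not vanish identically in $B$. Otherwise $g$ would be a divergence free gradient in $B$, hence harmonic there, and it vanishes on $\partial B$.

\begin{lemma}\label{pert}
Let $g\in\mathcal F\setminus\{0\}$, and let $\ell>0$ be an eigenvalue of $\sL_\xi$ of multiplicity $m$. There are profiles $\tilde g\in\mathcal F$ arbitrarily close to $g$ such that $\tilde\xi=\sR\tilde g$ has the following property.
\begin{enumerate}
\item[(i)] If $m\ge2$, the $m$ eigenvalues of $\sL_{\tilde\xi}$ near $\ell$ are not all equal.
\item[(ii)] If $m=1$, the eigenvector of $\sL_{\tilde\xi}$ with eigenvalue near $\ell$ is not orthogonal to $\tilde\xi$ in $\EE$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi_1,\dots,\phi_m\in\XX$ be an orthonormal basis of the eigenspace. By Lemma \ref{ucp}, there is $x_0\in B$ with $v_0:=\xi(x_0)\ne0$ and $\phi_1(x_0)\ne0$. For $\eta$ as in Lemma \ref{needle} and small $\epsilon>0$, put
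\[
\eta_\epsilon(x)=\eta\Big(\frac{x-x_0}\epsilon\Big),\qquad\xi^t=\xi+t\eta_\epsilon=\sR\big(g+t(\eta_\epsilon-\mu\Delta\eta_\epsilon)\big),\qquad L_t=\sL_{\xi^t},\qquad0\le t\le1.
\]
On the support of $\eta_\epsilon$ we have $|\xi^t|\ge|v_0|/4$. So $L_t$ and $\sR f(\xi^t)$ are analytic in $t$ near $[0,1]$. The embedding $\VV\subset L^6$ gives
\begin{equation}\label{small}
\|L_t-L_0\|\le C\|f'(\xi^t)-f'(\xi)\|_{L^{3/2}}\le C\epsilon^2,\qquad\|\sR f(\xi^t)-\sR f(\xi)\|_\EE\le C\epsilon^{5/2}.
\end{equation}
Let $P_t$ be the spectral projection of $L_t$ for a small fixed disc about $\ell$. For small $\epsilon$ it has rank $m$ and is analytic in $t\in[0,1]$. Write $K=L_1-L_0$ and $Z=(\ell-L_0)^{-1}(I-P_0)$. The resolvent expansion (see \cite{Ka}) gives
\begin{equation}\label{kato}
(L_1-\ell)P_1=P_0KP_0+O(\epsilon^4),\qquad P_1\phi_1=\phi_1+ZK\phi_1+O(\epsilon^4).
\end{equation}
Also, for fixed $\phi,\psi\in\XX$, a change of variables shows that
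\begin{equation}\label{lead}
[K\phi,\psi]=\epsilon^3S_\eta\phi(x_0)\cdot\psi(x_0)+o(\epsilon^3),\qquad(f(\xi^1)-f(\xi),\phi)=\epsilon^3h_\eta\cdot\phi(x_0)+o(\epsilon^3).
\end{equation}
In each case we exhibit an analytic function $E(t)$ whose non-vanishing is the desired property, and we choose $\eta$ and $\epsilon$ with $E(1)\ne0$. Then $E(t)\ne0$ for all small $t>0$, which proves the lemma.

(i) Put $T_t=(L_t-\ell)P_t$ and $E(t)=m\tr T_t^2-(\tr T_t)^2$. This vanishes exactly when the $m$ eigenvalues coincide. The matrix $(S\phi_i(x_0)\cdot\phi_j(x_0))_{i,j}$ has rank one for $S=\phi_1(x_0)\otimes\phi_1(x_0)$. By Lemma \ref{needle}, there is therefore $\eta$ such that, for $S=S_\eta$, this matrix is not a multiple of the identity. Now \eqref{kato} and \eqref{lead} give $E(1)=c\epsilon^6+o(\epsilon^6)$ with $c>0$.

(ii) Put $E(t)=(f(\xi^t),P_t\phi_1)$. Since $f'(\xi^t)\xi^t=rf(\xi^t)$, we have $rE(t)=\ell(t)[\xi^t,P_t\phi_1]$, where $\ell(t)>0$ is the perturbed eigenvalue. We may assume $E(0)=0$, as otherwise $\tilde g=g$ works. The field $\psi=Z\sR f(\xi)$ lies in $\XX$, because $\ell\psi=L_0\psi+(I-P_0)\sR f(\xi)$. From \eqref{small}--\eqref{lead},
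\[
E(1)=(f(\xi^1)-f(\xi),\phi_1)+[K\phi_1,\psi]+O(\epsilon^4)=\epsilon^3\big(h_\eta\cdot\phi_1(x_0)+S_\eta\phi_1(x_0)\cdot\psi(x_0)\big)+o(\epsilon^3).
\]
By Lemma \ref{needle}, the coefficient of $\epsilon^3$ is nonzero for some $\eta$.
\end{proof}

\begin{theorem}[One Actuator]\label{one}
Let $\mu>0$ and $r>3$. For all $g$ in a dense $G_\delta$ subset of $\mathcal F$, the space $\cG=\R g$ is saturating.
\end{theorem}
\begin{proof}
For $g\ne0$, the operator $\sL_\xi$ is positive definite on $\mathcal V(\{\xi\ne0\})$. It therefore has infinitely many positive eigenvalues $\ell_1\ge\ell_2\ge\cdots$. Let $\mathcal F_0=\mathcal F\setminus\{0\}$. Let $\mathcal F_k$ be the set of $g\in\mathcal F_0$ for which $\ell_1,\dots,\ell_k$ are simple and their eigenvectors are not orthogonal to $\xi$. These sets are open. Finitely many applications of Lemma \ref{pert} show that $\mathcal F_k$ is dense in $\mathcal F_{k-1}$. So every $\mathcal F_k$ is dense in $\mathcal F$.

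Next, let $\mathcal F_k'$ be the set of $g$ for which $\{\xi=0\}$ has measure less than $1/k$. It is open, since $g\mapsto\xi$ is continuous into $C(\overline\Omega)$. To prove that it is dense, take a ball $B'\subset B$ of measure less than $1/k$. Put $g_0=\curl(\chi\mathbf e_3)$, where $0\le\chi\in C_c^\infty(B')$ and $\chi\ne0$.

On the connected set $\Omega\setminus\overline{B'}$, the field $\xi_0=\sR g_0$ solves $\Delta(1-\mu\Delta)\xi_0=0$, so it is analytic there. Suppose it vanished there. Then $\xi_0\in\mathcal V(\Omega)$ and $g_0=\xi_0-\mu\Delta\xi_0$, so $g_0$ would be orthogonal to $e^{x_1/\sqrt\mu}\mathbf e_2$. But their inner product is $\mu^{-1/2}\int\chi e^{x_1/\sqrt\mu}\,dx>0$. Hence $\xi_0\ne0$ a.e. outside $B'$. For any $\xi$, the sets $\{\xi+t\xi_0=0\}\setminus B'$, $t\in\R$, are thus pairwise disjoint up to null sets. It follows that $g+tg_0\in\mathcal F_k'$ for all but countably many $t$.

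By Baire's theorem, $\bigcap_k(\mathcal F_k\cap\mathcal F_k')$ is a dense $G_\delta$ set. Let $g$ belong to it. Then $\xi\ne0$ a.e., so $\sL_\xi$ is injective, and no eigenvector of $\sL_\xi$ is orthogonal to $\xi$. The orthogonal complement of $\{\sL_\xi^j\xi:j\ge0\}$ is invariant under the compact self-adjoint operator $\sL_\xi$ and contains no eigenvector, so it is zero. By Lemma \ref{basic}, all $\sL_\xi^j\xi$ lie in $\cS$. Hence $\cS=\EE$.
\end{proof}

\section{Nine actuators for the CBF equations}\label{S5}
In this section $\mu=0$, so that $\EE=\HH$ and $\sR=\PP$. Let $O$ be the largest open subset of $\Omega$ on which every $\varphi\in\cS^\perp$ vanishes a.e. By duality,
\begin{equation}\label{out}
\dist(\PP g,\cS)\le\|g\|_{L^2(\Omega\setminus O)}\qquad\text{for all }g\in L^2(\Omega).
\end{equation}
We first choose $\cG$ so that $O\ne\emptyset$. We then show that $O\ne\emptyset$ forces $O=\Omega$.

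\subsection{Construction of the actuators}
Fix $x_0\in\omega$ and a small $d>0$, and take indices modulo $3$. Let $\Gamma_i\subset\omega$ be the circle with center $x_0+d\mathbf e_{i+1}$ that passes through $x_0$ with tangent $\mathbf e_i$. Any two of these three circles meet only at $x_0$.

Use cylindrical coordinates about the axis of $\Gamma_i$. Let $\pi_i=(\varrho_i,z_i)$ be the radial and axial coordinates, with $z_i=1$ on $\Gamma_i$. Let $\tau_i$ be the azimuthal unit vector, oriented so that $\tau_i(x_0)=\mathbf e_i$. Take an open disc $D_i$ about $(d,1)$, and put $\mathcal T_i=\pi_i^{-1}(D_i)$.

For $i\ne j$, the map $(\pi_i,\pi_j)$ is an immersion at $x_0$. We can therefore take the discs so small that this map is injective on $\mathcal T_i\cap\mathcal T_j$, that $\overline{\mathcal T_i}\subset\omega$, and that $\varrho_i,z_i>0$ on $\overline{\mathcal T_i}$. Let $c_i\ge0$ be a smooth function of $\pi_i$ that is positive exactly on $\mathcal T_i$. Define
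\begin{equation}\label{nine}
\cG=\operatorname{span}\{c_i\tau_i,\ \varrho_ic_i\tau_i,\ z_ic_i\tau_i:\ i=1,2,3\}\subset\mathcal V(\omega).
\end{equation}

\begin{lemma}\label{seed}
For the space \eqref{nine}, we have $x_0\in O$.
\end{lemma}
\begin{proof}
Every field of the form $k(\pi_i)\tau_i$ is divergence free. Thus, for two such fields supported in $\overline{\mathcal T_i}$,
\[
\sL_{k(\pi_i)\tau_i}\big(l(\pi_i)\tau_i\big)=r|k(\pi_i)|^{r-1}l(\pi_i)\tau_i.
\]
By Lemma \ref{basic} and induction, $\cS$ contains $qc_i\tau_i$ for every polynomial $q$ in $c_i^{r-1}$, $(\varrho_ic_i)^{r-1}$ and $(z_ic_i)^{r-1}$. The induction is legitimate because these fields are $C^2$, hence in $\XX$. The three functions separate the points of $D_i$, are positive there, and vanish on $\partial D_i$. By the Stone-Weierstrass theorem, $k(\pi_i)\tau_i\in\cS$ for every $k\in C_c^\infty(D_i)$.

Let $j=i+1$ and $\varphi\in\cS^\perp$. Another application of Lemma \ref{basic} gives
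\[
\int_\Omega|k(\pi_i)|^{r-1}l(\pi_j)\,f'(\tau_i)\tau_j\cdot\varphi\,dx=0,\qquad k\in C_c^\infty(D_i),\quad l\in C_c^\infty(D_j).
\]
The products $|k(\pi_i)|^{r-1}l(\pi_j)$ span a subalgebra of $C_0(\mathcal T_i\cap\mathcal T_j)$ that separates points and has no common zero. It is therefore dense, and $f'(\tau_i)\tau_j\cdot\varphi=0$ a.e. in $\mathcal T_i\cap\mathcal T_j$. At $x_0$ we have $f'(\tau_i)\tau_{i+1}=\mathbf e_{i+1}$. So these three vectors are independent in a neighborhood of $x_0$, and $\varphi=0$ there.
\end{proof}

\subsection{Propagation by multipoles}
Put $b=2^{1/(r+1)}$. Given $\rho>0$, we call $k\in C^\infty(\R)$ \emph{admissible} if it vanishes in a neighborhood of $[b^2\rho^2,\infty)$.

\begin{lemma}\label{swirl}
There is $D\ge2$, depending only on $r$, with the following property. If $B(y,\rho)\subset O$ and $B(y,3D\rho)\subset\Omega$, then
\[
w(x)=k(|x-y|^2)\,a\times(x-y)\in\cS
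\]
for all $a\in\R^3$ and all admissible $k$.
\end{lemma}
\begin{proof}
We use coordinates in which $y=0$ and $\rho=1$. This changes norms only by fixed factors. Let $N$ be a large integer. The symbol $e^{O(N)}$ denotes a bound $Ce^{cN}$ in which $C$ is independent of $N$ and \emph{$c$ depends only on $r$}.

Let $\mathcal H_N$ be the space of fields
\[
\xi=\nabla h,\qquad h=\sum_{N/2\le n\le2N}h_n,\qquad h_n(x)=Y_n(x)|x|^{-2n-1},
\]
where $Y_n$ is a homogeneous harmonic polynomial of degree $n$. We give it the norm $\|\xi\|_N=\sum_n\max_{|x|=1}|Y_n|$. Interior estimates for the harmonic function $h_n$ give
\begin{equation}\label{harm}
|\partial^\gamma h_n(x)|\le C_\gamma(2/|x|)^{n+1}\max_{|x|=1}|Y_n|\qquad\text{for }|x|\ge1/2.
\end{equation}

\emph{Step 1: a product of multipoles with nonzero torque.} Set
\[
\xi_n=\nabla\frac{\operatorname{Re}(x_1+ix_2)^n}{|x|^{2n+1}},\qquad\eta_n=\nabla\frac{\operatorname{Im}(x_1+ix_2)^{2n}}{|x|^{4n+1}},\qquad F_n=f'(\xi_n)\eta_n.
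\]
The field $F_n$ is homogeneous of degree $-(r+1)n-2r$. With the Haar probability measure on $\mathrm O(3)$, we claim that
\begin{equation}\label{avg}
\int_{\mathrm O(3)}(\det Q)(a\cdot Q\mathbf e_3)\,QF_n(Q^Tx)\,dQ=\gamma_n|x|^{-(r+1)n-2r-1}a\times x,
\end{equation}
where $\gamma_n=\frac1{8\pi}\int_{S^2}F_n\cdot(\mathbf e_3\times x)$.

Indeed, the left side $\Phi(a,x)$ is linear in $a$ and satisfies $\Phi(Qa,Qx)=(\det Q)Q\Phi(a,x)$. Taking for $Q$ a reflection that fixes $a$ and $x$, we see that $\Phi(a,x)$ is normal to every plane containing $a$ and $x$. Rotation equivariance and homogeneity then give the form \eqref{avg}. To find the constant, take the vector product of $x$ with each side and average over $S^2$. The right side gives $\frac23\gamma_na$. The left side gives $\frac13(\mathbf e_3\cdot m)a$, where $m$ is the mean of $x\times F_n$ over $S^2$. This proves the claim.

Let $(\vartheta,\phi)$ be the spherical angles, $s=\sin\vartheta$ and $\psi=n\phi$. On $S^2$ we have $\xi_n=ns^{n-1}\hat\xi$ and $\eta_n=ns^{2n-1}\hat\eta$, where, in the orthonormal spherical frame,
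\begin{align*}
\hat\xi&=\big(-(1+1/n)s\cos\psi,\ \cos\vartheta\cos\psi,\ -\sin\psi\big),\\
\hat\eta&=\big(-(2+1/n)s\sin2\psi,\ 2\cos\vartheta\sin2\psi,\ 2\cos2\psi\big).
\end{align*}
Let $q_n(\vartheta)$ be the mean over $\psi$ of the third component of $f'(\hat\xi)\hat\eta$. Then
\[
\gamma_n=\frac{n^r}4\int_0^\pi q_n(\vartheta)(\sin\vartheta)^{(r+1)n-r+2}\,d\vartheta,
\]
and $q_n$ converges uniformly to a continuous function $q$. At $\vartheta=\pi/2$, the limiting vectors satisfy $|\hat\xi|=1$ and $\hat\xi\cdot\hat\eta=2\sin\psi$. The third component is then $2\cos2\psi-2(r-1)\sin^2\psi$, so $q(\pi/2)=1-r\ne0$. The weight concentrates at $\pi/2$ and has mass of order $n^{-1/2}$. Hence $|\gamma_n|\ge1$ for all large $n$.

\emph{Step 2: approximation of $w$ outside the unit ball.} For $|x|\ge1$, put $t=|x|^{-r-1}$ and $\Psi(t)=|x|^{2r+1}k(|x|^2)$. Then $\Psi$ is continuous on $[0,1]$ and vanishes on $[0,1/2]$. Its Bernstein polynomials converge uniformly to $\Psi$ and have the form
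\[
\sum_{j=0}^N\Psi(j/N)\binom Njt^j(1-t)^{N-j}=\sum_{N/2\le n\le N}b_{n}t^n,\qquad\sum_n|b_{n}|\le3^N\max|\Psi|.
\]
Multiply \eqref{avg} by $b_n/\gamma_n$ and sum over $n$. The result tends to $w$ uniformly on $\{|x|\ge1\}$ as $N\to\infty$.

We have $QF_n(Q^Tx)=f'(\xi_n^Q)\eta_n^Q$, where $\xi^Q(x)=Q\xi(Q^Tx)$. The map $\xi\mapsto\xi^Q$ is an isometry of $\mathcal H_N$. Replace the integral over $\mathrm O(3)$ by a Riemann sum of mesh $\epsilon$, which has $O(\epsilon^{-3})$ terms. Then replace each $f'(\xi)\eta$ by $(f(\xi+\epsilon\eta)-f(\xi))/\epsilon$. By \eqref{harm} and $|f''(v)|\le C|v|^{r-2}$, the total error on $\{|x|\ge1\}$ is at most $\epsilon e^{O(N)}$. We choose $\epsilon=e^{-c'N}$ with $c'=c'(r)$ large, and absorb the scalar coefficients by $cf(\xi)=f(\operatorname{sgn}(c)|c|^{1/r}\xi)$. This produces $\zeta_1,\dots,\zeta_J\in\mathcal H_N$ with
\begin{equation}\label{appr}
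J+\sum_j\|\zeta_j\|_N\le e^{O(N)},\qquad\sup_{|x|\ge1}\Big|\sum_jf(\zeta_j)-w\Big|\to0\quad\text{as }N\to\infty.
\end{equation}

\emph{Step 3: truncation.} Let $\chi\in C_c^\infty(\{1/2<|x|<2D\})$ equal $1$ near $\{1\le|x|\le D\}$. The field $\nabla h_n$ is divergence free and homogeneous of degree $-n-2$, so $\curl(x\times\nabla h_n)=n\nabla h_n$. To $\zeta=\nabla h\in\mathcal H_N$ we associate
\[
\tilde\zeta=\curl\Big(\chi\sum_nn^{-1}x\times\nabla h_n\Big)\in\mathcal V(\Omega).
\]
The three fields $\zeta$, $\tilde\zeta$ and $\nabla(\chi h)$ coincide on $\{1\le|x|\le D\}$. By \eqref{harm}, each is bounded by $e^{O(N)}D^{-N/2}\|\zeta\|_N$ on $\{|x|\ge D\}$, and $\|\tilde\zeta\|_\XX\le e^{O(N)}\|\zeta\|_N$. Since $\tilde\zeta=\PP(\tilde\zeta-\nabla(\chi h))$ and $B(0,1)\subset O$, the inequality \eqref{out} gives
\[
\dist(\tilde\zeta_j,\cS)\le e^{O(N)}D^{-N/2}.
\]
Put $w_N=\sum_j\PP f(\tilde\zeta_j)$, and take $D=D(r)$ large. For each $v\in\XX$, Lemma \ref{quant} yields
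\[
\dd(v,v-\beta w_N)\le e^{O(N)}D^{-N/(32r)}\to0.
\]
Moreover $w=\PP w$, so \eqref{out} and \eqref{appr} give
\[
\dist(w_N-w,\cS)\le o(1)+e^{O(N)}D^{-rN/2}\to0.
\]
By \eqref{d2} and the triangle inequality, $\dd(v,v-\beta w)=0$. The same applies to all real multiples of $w$, and so $w\in\cS$.
\end{proof}

\begin{theorem}[Nine Actuators]\label{nineT}
Let $\mu=0$ and $r>3$. Then the space \eqref{nine} is saturating.
\end{theorem}
\begin{proof}
We must show that $O=\Omega$. Suppose not. By Lemma \ref{seed} and connectedness, $\partial O$ meets $\Omega$. So there is $y_0\in O$ such that $\rho_0=\dist(y_0,\R^3\setminus O)$ satisfies $B(y_0,4D\rho_0)\subset\Omega$. Choose $\rho<\rho_0<b\rho$. Lemma \ref{swirl} applies to all $y$ near $y_0$.

Let $\varphi\in\cS^\perp$. Since $\curl(k(|x-y|^2)a)=-2k'(|x-y|^2)\,a\times(x-y)$, the distribution $\curl\varphi$ annihilates $k(|x-y|^2)$ for all admissible $k$ and all $y$ near $y_0$. We now differentiate in the center, as in the proof of the support theorem for spherical means \cite{He}. For a multi-index $\gamma$,
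\[
\partial_y^\gamma k(|x-y|^2)=(-2)^{|\gamma|}(x-y)^\gamma k^{(|\gamma|)}(|x-y|^2)+\cdots,
\]
where the omitted terms are monomials of lower degree times admissible functions of $|x-y|^2$. Every admissible function is the derivative of an admissible one. By induction, $\curl\varphi$ annihilates $q(x)k(|x-y_0|^2)$ for every polynomial $q$ and every admissible $k$.

Given a test function in $B(y_0,b\rho)$, choose $k$ so that $k(|x-y_0|^2)=1$ on its support, and approximate it by polynomials in $C^1$. This shows that $\curl\varphi=0$ in $B(y_0,b\rho)$. As $\nabla\cdot\varphi=0$, the field $\varphi$ is harmonic in that ball. It vanishes near $y_0$, so it vanishes in the whole ball. Thus $B(y_0,b\rho)\subset O$, which contradicts $b\rho>\rho_0$.
\end{proof}

\section{Open-loop tracking and disturbance rejection}\label{S6}
\subsection{The control on one time interval}
We now superpose the pulses on the target. The essential estimate is \eqref{star}. It is homogeneous, and it holds without any restriction on the size of the perturbation.

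\begin{proposition}\label{period}
Let $r>3$ and let $\cG$ be saturating. Let $T,\delta,\eta>0$, $u_*\in\EE$ and $u_d\in L^2(0,T;\VV)$. There is $U\in C_c^\infty((0,T);\cG)$ with the following properties.
\begin{enumerate}
\item[(i)] The solution $\hat u$ with force $U$ and $\hat u(0)=u_*$ satisfies
\[
\|\hat u(T)-u_*\|_\EE+\|\hat u-u_d\|_{L^2(0,T;\VV)}\le\eta.
\]
\item[(ii)] Let $\bar u$ be any solution with force $U$ and $\|\bar u(0)-u_*\|_\EE\le1$. Let $u$ be any solution with force $U+F$, where $F\in L^2(\Omega_T)$. Then $w=u-\bar u$ satisfies
\begin{equation}\label{star}
\int_0^T\|w\|^2dt\le\delta\Big(\|w(0)\|_\EE^2+\int_0^T\|F\|^2dt\Big).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: finitely many observables.} Let $\delta_1>0$ be a number to be fixed in terms of $\delta$ and $T$. Take an orthonormal basis $(\phi_j)$ of $\EE$ contained in $\mathcal V(\Omega)$, and let $Q_m$ be the projection onto its first $m$ elements. The embedding $\VV\subset\HH$ is compact, so $\|I-Q_m\|_{\VV\to\HH}\to0$. Hence, for some $m$,
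\[
\|w\|^2\le\delta_1\|\nabla w\|^2+2\sum_{j\le m}a_j^2,\qquad a_j=[w,\phi_j]=(w,\phi_j-\mu\Delta\phi_j).
\]
Put $\Phi(a)=\min(a^2,|a|)$. We have $|a_j|\le C\|w\|_{L^{r+1}}$, and $a^2\le\epsilon|a|^{r+1}+C_\epsilon\Phi(a)$ for every $\epsilon>0$. Therefore
\begin{equation}\label{obs}
\|w\|^2\le\delta_1\big(\|\nabla w\|^2+\|w\|_{L^{r+1}}^{r+1}\big)+C\sum_{j\le m}\Phi(a_j).
\end{equation}
Let $K\subset\Omega$ be the union of the supports of $\phi_1,\dots,\phi_m$. Put $\xi=\curl(\chi x_2\mathbf e_3)$, where $\chi\in C_c^\infty(\Omega)$ equals $1$ near $K$. Then $\xi=\mathbf e_1$ on $K$.

\emph{Step 2: the control.} Choose $\gamma\in C^1([0,T];\XX)$ with $\gamma(0)=\gamma(T)$ such that
\[
\eta_1:=\|\gamma(0)-u_*\|_\EE+\|\gamma-u_d\|_{L^2(0,T;\VV)}\le1
\]
is small. Below, $C$ may depend on $\delta_1$ and $\gamma$, but not on $n$, $R$, $F$ or the solutions. The constants $C_T$ depend only on $T$ and the system parameters.

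Divide $[0,T]$ into $n$ equal intervals $J_k$. For large $R$, let $I_k$ be the interval of length $R^{1-r}$ concentric with $J_k$. Let $\theta:[0,T]\to[0,1]$ be smooth, equal to $1$ on each $I_k$, and supported in the concentric intervals of twice that length. Set
\[
v=\gamma+R\theta\xi.
\]
Proposition \ref{emul} provides $z$ and $U$ with
\begin{equation}\label{zz}
\int_0^T\Big(\|z\|_\XX^{r-1}+\|\sR(\mathcal N(v+z)-U)\|_\EE\Big)dt\le R^{-2}.
\end{equation}
We have $\|v-\gamma\|_{L^2(0,T;\VV)}^2\le CnR^{3-r}$, which tends to $0$ as $R\to\infty$ because $r>3$. Also $z\to0$ in $L^2(0,T;\VV)$, and $v+z$ equals $\gamma(0)$ at $t=0$ and at $t=T$. Apply \eqref{e2} to $\hat u$ and $v+z$. For fixed $n$, the left side of (i) is then at most $C_T\eta_1+o(1)$ as $R\to\infty$. We fix $\gamma$ so that $C_T\eta_1\le\eta/2$.

\emph{Step 3: the size of $\bar u$.} Applying \eqref{e2} to $\bar u$ and $v+z$ gives $\|\bar u-v-z\|_{L^{r+1}(\Omega_T)}\le C_T$. Let $Z=\{(x,t)\in\Omega_T:|\bar u-v|>R/4\}$. From this bound, \eqref{zz} and Chebyshev's inequality,
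\begin{equation}\label{size}
\int_{J_k}\int_\Omega|\bar u|^{r-1}\,dx\,dt\le C\quad\text{for all }k,\qquad|Z|\le CR^{-r-1}.
\end{equation}
If $R\ge4\sup|\gamma|$, then $|\bar u|\ge R/2$ on $(K\times I_k)\setminus Z$.

\emph{Step 4: the estimate of $w$.} Let $N$ be the expression in parentheses in \eqref{star}, and put $D_k=\int_{J_k}\mathcal D\,dt$. By \eqref{e2},
\begin{equation}\label{crude}
\sup_{[0,T]}\|w\|^2+\sum_kD_k\le C_TN.
\end{equation}
Fix $j\le m$ and write $a(t)=[w(t),\phi_j]$. We split $K\times I_k$ into its parts outside and inside $Z$ and use the Cauchy-Schwarz inequality on each:
\[
\frac1{|I_k|}\int_{I_k}|a|\,dt\le CR^{r-1}\int_{I_k}\int_K|w|\le CD_k^{1/2}+C(R^{r-1}|Z|)^{1/2}\sup_{[0,T]}\|w\|\le CD_k^{1/2}+CR^{-1}N^{1/2}.
\]
Next we use \eqref{weak}, with all space derivatives moved onto $\phi_j$. By \eqref{f2},
\[
|a'|\le C\int_\Omega\Big((1+|\bar u|^{r-1})|w|+|w|^2+|w|^r+|F|\Big)dx.
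\]
The first bound in \eqref{size}, the Poincar\'e inequality and $|w|^r\le|w|^2+|w|^{r+1}$ give
\[
\int_{J_k}|a'|\,dt\le C\big(D_k^{1/2}+D_k+\|F\|_{L^2(\Omega\times J_k)}\big).
\]
Thus $|a|\le b_k+CD_k$ on all of $J_k$, where
\[
b_k=C\big(D_k^{1/2}+\|F\|_{L^2(\Omega\times J_k)}+R^{-1}N^{1/2}\big).
\]
At each time in $J_k$, either $|a|\le2b_k$ or $|a|\le2CD_k$. So $\Phi(a)\le4b_k^2+2CD_k$ on $J_k$. Since $|J_k|=T/n$, summation over $k$ and \eqref{crude} give
\[
\int_0^T\Phi(a)\,dt\le C(n^{-1}+R^{-2})N.
\]
Finally, \eqref{obs} and \eqref{crude} yield
\[
\int_0^T\|w\|^2dt\le\big(C_T\delta_1+Cn^{-1}+CR^{-2}\big)N.
\]
Both assertions follow by choosing $\delta_1$, $\gamma$, $n$ and $R$, in this order.
\end{proof}

\subsection{The main theorem}
\begin{theorem}[Tracking and Disturbance Rejection]\label{main}
Let $r>3$ and let $\omega\subset\Omega$ be open and non-empty. If $\mu>0$, let $\cG=\R g$, with $g$ in the dense $G_\delta$ set of Theorem \ref{one}. If $\mu=0$, let $\cG$ be the space \eqref{nine}. Let $\sigma_0>0$ satisfy $\mu\sigma_0<\nu$. There is $C>0$, depending only on $\sigma_0$ and the system parameters, such that the following holds for all $u_d\in L^2_{\rm loc}([0,\infty);\VV)$, $u_*\in\EE$ and $\varepsilon>0$.
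\begin{enumerate}
\item[(i)] There is $U\in C^\infty([0,\infty);\cG)$ such that the solution $\bar u$ with force $U$ and $\bar u(0)=u_*$ satisfies
\begin{equation}\label{m1}
\int_0^\infty\|\curl(\bar u-u_d)\|^2dt\le\varepsilon.
\end{equation}
Moreover, for all $u_0\in\EE$, $F\in L^2_{\rm loc}([0,\infty);L^2(\Omega))$, $\sigma\in[0,\sigma_0]$ and $t\ge0$, the solution $u$ of \eqref{nsv} with this control satisfies
\begin{equation}\label{m2}
e^{2\sigma t}\|u(t)-\bar u(t)\|_\EE^2+\int_0^te^{2\sigma s}\|\curl(u-\bar u)\|^2ds\le C\|u_0-\bar u(0)\|_\EE^2+\varepsilon\int_0^te^{2\sigma s}\|F\|^2ds.
\end{equation}
\item[(ii)] If $u_d$ is $T$-periodic, there are a smooth $T$-periodic control $U$ with values in $\cG$ and a $T$-periodic solution $\bar u$ with force $U$ such that \eqref{m2} holds and
\[
\|\bar u(0)-u_*\|_\EE^2+\int_0^T\|\curl(\bar u-u_d)\|^2dt\le\varepsilon.
\]
\end{enumerate}
\end{theorem}
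\begin{proof}
By Theorems \ref{one} and \ref{nineT}, $\cG$ is saturating. In case (i) we take $T=1$. Fix $\sigma_1>\sigma_0$ with $\mu\sigma_1<\nu$, and let $c_0,C_0$ be the constants of \eqref{e1} for $\sigma_1$. Choose $\delta>0$ so small that $\kappa=e^{2\sigma_1T}(C_0\delta+2\sqrt\delta)$ satisfies
\[
\kappa\le\min(1,c_0\varepsilon),\qquad1+\kappa\le e^{2(\sigma_1-\sigma_0)T}.
\]
Let $U$, $\bar u$, $u$ and $w$ be as in Proposition \ref{period}(ii), and let $t\in[0,T]$. Setting $F=0$ after time $t$ does not change $w$ on $[0,t]$. We multiply \eqref{e1} by $e^{2\sigma_1s}$, integrate, and bound the right side by \eqref{star}. This gives
\begin{equation}\label{onep}
e^{2\sigma_1t}\|w(t)\|_\EE^2+c_0\int_0^te^{2\sigma_1s}\|\nabla w\|^2ds\le(1+\kappa)\|w(0)\|_\EE^2+\kappa\int_0^t\|F\|^2ds.
\end{equation}
In particular, for $F=0$ and $q=e^{-\sigma_0T}<1$,
\begin{equation}\label{contr}
\|w(T)\|_\EE\le q\|w(0)\|_\EE,\qquad\|w\|_{L^2(0,T;\VV)}\le(2/c_0)^{1/2}\|w(0)\|_\EE.
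\end{equation}

\emph{Proof of (i).} On each interval $[kT,(k+1)T]$ use the control of Proposition \ref{period}, for the corresponding part of $u_d$, with the above $\delta$, the same $u_*$, and a tolerance $\eta_k$. Put $d_k=\|\bar u(kT)-u_*\|_\EE$, so that $d_0=0$. Comparing $\bar u$ with the solution $\hat u$ on that interval by \eqref{contr}, we get
\[
d_{k+1}\le qd_k+\eta_k,\qquad\|\bar u-u_d\|_{L^2(kT,(k+1)T;\VV)}\le(2/c_0)^{1/2}d_k+\eta_k.
\]
Hence $\sum d_k\le(1-q)^{-1}\sum\eta_k$. If $\sum\eta_k$ is small enough, then \eqref{m1} holds and $d_k\le1$ for all $k$.

Consequently, \eqref{onep} applies to $w=u-\bar u$ on every interval. For $\sigma\in[0,\sigma_0]$, put $x_k=(1+\kappa)e^{2\sigma kT}\|w(kT)\|_\EE^2$. Since $e^{2\sigma_1T}\ge(1+\kappa)e^{2\sigma T}$, we obtain
\[
x_{k+1}+c_0\int_{kT}^{(k+1)T}e^{2\sigma s}\|\nabla w\|^2ds\le x_k+\kappa\int_{kT}^{(k+1)T}e^{2\sigma s}\|F\|^2ds.
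\]
Sum these inequalities over the complete intervals in $[0,t]$, and use \eqref{onep} on the remaining part. This gives \eqref{m2} with $C=2/c_0$.

\emph{Proof of (ii).} Take the control of Proposition \ref{period} with $\eta\le1-q$ and extend it periodically. By \eqref{contr} and Proposition \ref{period}(i), the map $u(0)\mapsto u(T)$ with $F=0$ is a contraction of the closed unit ball about $u_*$ into itself. Its fixed point lies within $\eta/(1-q)$ of $u_*$ and defines a periodic solution $\bar u$. For small $\eta$, the required closeness follows from \eqref{contr} and Proposition \ref{period}(i). The proof of \eqref{m2} is unchanged.
\end{proof}

\begin{remark}
Some profiles have to be excluded when $\mu>0$. If $\Omega$ and $g$ are invariant under the rotations about an axis and $u_*=0$, then by uniqueness so is $\bar u$, for every signal. In that case \eqref{m1} fails for small $\varepsilon$ whenever the target lacks this symmetry. For $\mu=0$, we do not claim that nine is the least possible number of actuators.
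\end{remark}

\section{Sharpness of the growth condition and the min-max problem}\label{S7}
For $r\le3$, a bound on the enstrophy limits the extra damping that any open-loop control can create.

\begin{theorem}[Failure for $r\le3$]\label{sharp}
Let $1\le r\le3$, $\mu\ge0$, $T,M>0$ and $\phi\in\mathcal V(\Omega)\setminus\{0\}$. There is $c>0$ with the following property. Let $U\in L^2(\Omega_T)$ be arbitrary. Let $\bar u$ and $u$ be weak solutions with the same initial value and with forces $U$ and $U+\phi$. If $\|\bar u\|_{L^2(0,T;\VV)}\le M$, then
\begin{equation}\label{low}
\sup_{[0,T]}\|u-\bar u\|^2+\int_0^T\|\curl(u-\bar u)\|^2dt\ge c.
\end{equation}
If $\mu>0$, the integral alone is at least $c$. In particular, for every target, \eqref{m1} and \eqref{m2} cannot both hold when $\varepsilon$ is small.
\end{theorem}
\begin{proof}
Let $w=u-\bar u$. We may assume $\|w\|_{L^2(0,T;\VV)}\le1$. Since $r\le3$,
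\[
|u\otimes u-\bar u\otimes\bar u|+|f(u)-f(\bar u)|\le C(1+|u|^2+|\bar u|^2)|w|.
\]
Subtract the identities \eqref{weak} with test function $\phi$, move the space derivatives onto $\phi$, and integrate in time. The embedding $\VV\subset L^4$ gives
\[
T\|\phi\|^2\le C\|w(T)\|+C\int_0^T\big(1+\|u\|_{L^4}^2+\|\bar u\|_{L^4}^2\big)\|w\|\,dt\le C(1+M^2)\sup_{[0,T]}\|w\|.
\]
This proves \eqref{low}. If $\mu>0$, then \eqref{eid} and \eqref{f1} give
\[
\frac d{dt}\|w\|_\EE^2\le C\|\bar u\|_\VV\|w\|_\EE^2+2\|\phi\|\|w\|.
\]
By Gronwall's inequality, $\sup\|w\|^2\le Ce^{CM}\|w\|_{L^2(0,T;\VV)}$. So the integral in \eqref{low} is also bounded below.

For the last assertion, take $M=1+\|u_d\|_{L^2(0,T;\VV)}$ and $\varepsilon\le1$. Then \eqref{m1} gives $\|\bar u\|_{L^2(0,T;\VV)}\le M$. With $\sigma=0$, $u_0=\bar u(0)$ and $F=\phi$, the estimate \eqref{m2} would bound the left side of \eqref{low} by $2\varepsilon T\|\phi\|^2$.
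\end{proof}

We return to the functional \eqref{cost}. Fix $T,\varrho>0$, $u_0\in\EE$ and $u_d\in L^2(0,T;\VV)$. For a closed subspace $\mathcal W\subset\HH$, and when $\mu>0$ or $r>3$, define the worst-case optimal value
\[
\mathfrak V_\lambda(\mathcal W)=\inf_{U\in L^2(0,T;\mathcal W)}\ \sup_{\|F\|_{L^2(\Omega_T)}\le\varrho}\mathcal J_\lambda(u,U),
\]
where $u$ is the solution of \eqref{nsv}.

\begin{corollary}\label{minmax}
For all $T,\varrho,u_0,u_d$ as above, the following hold.
\begin{enumerate}
\item[(i)] If $r>3$, $\mu\ge0$ and $\cG$ is as in Theorem \ref{main}, then $\mathfrak V_\lambda(\cG)\to0$ as $\lambda\to0$.
\item[(ii)] If $1\le r\le3$ and $\mu>0$, then $\inf_{\lambda\ge0}\mathfrak V_\lambda(\HH)>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Extend $u_d$ by zero and take the control $U$ of Theorem \ref{main}(i) with $u_*=u_0$. By \eqref{m1} and \eqref{m2} with $\sigma=0$,
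\[
\mathfrak V_\lambda(\cG)\le\varepsilon(1+\varrho^2)+\frac\lambda2\|U\|_{L^2(\Omega_T)}^2.
\]
Let $\lambda\to0$ and then $\varepsilon\to0$.

(ii) Take $\phi\in\mathcal V(\Omega)$ with $0<T\|\phi\|^2\le\varrho^2$, and let $M=1+\|u_d\|_{L^2(0,T;\VV)}$. Suppose that a control has worst-case cost $J\le1/2$. The solutions $\bar u$ and $u$ for $F=0$ and $F=\phi$ then satisfy $\|\bar u\|_{L^2(0,T;\VV)}\le M$ and $\|u-\bar u\|_{L^2(0,T;\VV)}^2\le8J$. Theorem \ref{sharp} gives $J\ge c/8$. Hence $\mathfrak V_\lambda(\HH)\ge\min(1/2,c/8)$ for every $\lambda\ge0$.
\end{proof}

\end{document}
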